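\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\avg}{\mathrm{avg}}

\begin{document}

\title{A Short Convergence Proof for Projected Gradient-Ascent Source Seeking with Unicycle Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Jayawardhana, Kamat and Kottapalli showed that a projected gradient-ascent law steers a unicycle, from any initial state and with any positive gains, to the maximizer of a twice-differentiable, strictly concave, radially unbounded field. We prove this theorem by differentiating one explicit strict Lyapunov function. The proof uses no invariance principle, Barbalat lemma or second derivative. It applies to every continuously differentiable, concave, radially unbounded field with a unique maximizer, and it shows that the field value converges at rate $O(1/t)$. This order cannot be improved in general. The theorem also covers the averaged model that those authors associate with their extremum seeking controller. For that controller itself, we give gains for which their convergence claim fails when positions are averaged over a fixed number of dither periods.
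\end{abstract}

\section{Introduction}

A robot searching for the origin of an airflow or a chemical plume may know neither the field nor its own position. If it can measure the local gradient, the natural strategy is to climb it. A wheeled robot, however, cannot move sideways, and it makes no progress while its heading is orthogonal to the gradient. A convergence proof has to show that this obstruction does not persist.

One family of controllers drives with the longitudinal component of the desired velocity and steers with the lateral one. Bemporad \textit{et al.} \cite{BDO} used a least-squares projection of a force field, together with an aligning feedback, for local motion planning. Zhao and Sun \cite{ZS} and Zhao \textit{et al.} \cite{ZDSB} used projections to transfer gradient-based coordination laws to nonholonomic agents. Li \textit{et al.} \cite{LJKK} proposed a law of this kind for source seeking. Their main theorem \cite[Proposition III.1]{LJKK} asserts its global convergence, and later work on obstacle avoidance and flocking builds on it \cite{LJ1,LJ2}.

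The proof in \cite{LJKK}, like the related analysis in \cite{ZDSB}, uses a Lyapunov function whose derivative is only semidefinite. It invokes LaSalle's invariance principle and then identifies the invariant set by a further differentiation and a contradiction. That argument can be abridged, but it still rests on the invariance principle and gives no rate. Strict Lyapunov functions avoid this detour \cite{MM}. Recent constructions for the unicycle, such as \cite{TKK}, concern other controllers, which park at a known target.

Our proof combines two familiar ideas. The first is that a point offset along the axis of a unicycle can be given any velocity \cite{OS,LBY}. This is normally a design device, and it is so used for the followers in \cite{LJ2}. Here the controller is unchanged and the gradient is still measured at the robot's center: the offset point enters only the analysis. The second is the classical estimate of the squared distance to the optimum along the gradient flow of a concave function. To our knowledge, the Lyapunov function that we build from them is new. The contributions are as follows.
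\begin{enumerate}
\item We prove the theorem of \cite{LJKK} by one completion of the square. The field need only be $C^1$, concave and radially unbounded, with a unique maximizer. Under these assumptions the same inequality gives an $O(1/t)$ rate for the field value. For any $C^1$ field, the underlying identity also shows that the gradient tends to zero along trajectories with bounded position.
\item We examine the second convergence statement of that paper, \cite[Proposition III.2]{LJKK}, on Extremum Seeking Control (ESC). The convergence of its averaged model is a special case of our result. The statement for the actual closed loop, with a fixed number of averaging periods, fails for some positive gains.
\end{enumerate}

Section II fixes the model. Section III-A contains the complete proof of the main theorem and its extensions, and Section III-B treats ESC. Section IV concludes. The Appendix verifies the ESC counterexample and is not needed for the main theorem.

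\section{Problem formulation}

Let $z\in\mathbb R^2$ be the position of the robot and $\theta$ its heading. The vectors
\[
v=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad
n=\begin{bmatrix}-\sin\theta\\ \cos\theta\end{bmatrix}
\]
form an orthonormal frame. With longitudinal velocity $u$ and angular velocity $\omega$ as inputs, the unicycle model is
\begin{equation}\label{eq:model}
\dot z=uv,\qquad \dot\theta=\omega,
\end{equation}
so that $\dot v=\omega n$. The field is a function $J:\mathbb R^2\to\mathbb R$, and the source $z^*$ is its maximizer. We call $J$ \emph{radially unbounded} if $J(z)\to-\infty$ as $\|z\|\to\infty$.

\textbf{Source-seeking problem:} Using only $\nabla J(z)$ and $\theta$, choose $u$ and $\omega$ so that, from every initial position and heading, the solutions of \eqref{eq:model} exist for all $t\ge0$ and satisfy
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\|z(t)-z^*\|=0.
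\end{equation}

\section{Control laws and analysis}

\subsection{Projected gradient-ascent control law}

The law of \cite{LJKK} is $u=k_1\ip{v}{\nabla J}$, $\omega=-k_2\ip{v}{\nabla^\perp J}$, where $\nabla^\perp J=(\partial_2J,-\partial_1J)$. Equivalently,
\begin{equation}\label{eq:law}
u=k_1\ip{v}{\nabla J(z)},\qquad \omega=-k_2\ip{n}{\nabla J(z)}.
\end{equation}
The opposite orientation of $\nabla^\perp J$ amounts to replacing $\theta$ by $\theta+\pi$ and produces the same position trajectories.

\begin{proposition}\label{prop:main}
Let $J$ be continuously differentiable, concave and radially unbounded, with a unique maximizer $z^*$. Then, for all $k_1,k_2>0$, every maximal solution of \eqref{eq:model}, \eqref{eq:law} exists for all $t\ge0$ and satisfies \eqref{eq:goal}.
\end{proposition}

A twice-differentiable function is $C^1$, and a strictly concave function has at most one maximizer. Hence this statement contains \cite[Proposition III.1]{LJKK}.

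\begin{proof}
Put $r=k_2/k_1$ and
\begin{gather*}
E=J(z^*)-J(z)\ge0,\qquad p=\ip{v}{\nabla J(z)},\\
y=r(z-z^*)-v .
\end{gather*}
Since $\dot E=-k_1p^2\le0$, the position stays in a compact set. Thus $\dot z$ and $\dot\theta$ are bounded, and the solution exists for all $t\ge0$.

Because $v,n$ are orthonormal,
\begin{equation}\label{eq:key}
\dot y=k_2\ip{v}{\nabla J}v+k_2\ip{n}{\nabla J}n=k_2\nabla J(z).
\end{equation}
Concavity gives $\ip{\nabla J(z)}{z-z^*}\le-E$, and therefore
\[
\tfrac{\dd}{\dd t}\|y\|^2=2k_2\ip{\nabla J}{y}\le-2k_1(r^2E+rp).
\]
Consequently, the function
\[
V=E\,(1+\|y\|^2)\ge0
\]
satisfies
\begin{align}
\dot V&\le-k_1(p^2+2rpE+2r^2E^2)\nonumber\\
&=-k_1(p+rE)^2-k_1r^2E^2\le-k_1r^2E^2.\label{eq:Vdot}
\end{align}
As $E$ is nonincreasing, integration gives $k_1r^2\,t\,E(t)^2\le V(0)$. So $E(t)\to0$, and $z^*$ is the only accumulation point of the bounded curve $z(t)$.
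\end{proof}

Identity \eqref{eq:key} says that the point $z-v/r$ moves with velocity $k_1\nabla J(z)$, whatever the heading. When the robot stalls ($p=0$), this point keeps approaching the source, so the second factor of $V$ decreases while the first does not. The proof does not use uniqueness of solutions, which the hypotheses need not guarantee.

Inequality \eqref{eq:Vdot} also yields the order of convergence.

\begin{corollary}\label{cor:rate}
Under the hypotheses of Proposition \ref{prop:main}, let
$R=\max\{\|x-z^*\|:J(x)\ge J(z(0))\}$ and $M=1+(1+rR)^2$, where $r=k_2/k_1$. Then
\[
J(z^*)-J(z(t))\le\frac{k_1M^2}{k_2^2\,t}\qquad\text{for all }t>0.
\]
\end{corollary}

\begin{proof}
We have $E\le V\le ME$. By \eqref{eq:Vdot}, $V$ is nonincreasing and $\frac{\dd}{\dd t}(1/V)\ge k_1r^2/M^2$ as long as $V>0$. Integration gives the bound.
\end{proof}

The order $1/t$ cannot be improved, even for quadratic fields. Take $J=-\frac12\|z\|^2$, $k_1=k_2=1$, $z(0)=(0,\frac14)$ and $\theta(0)=0$. The coordinates $\alpha=\ip{z}{v}$ and $\beta=\ip{z}{n}$ obey
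\[
\dot\alpha=-\alpha+\beta^2,\qquad\dot\beta=-\alpha\beta,
\]
with $0<\beta\le\|z\|\le\frac14$. The quantity $\alpha-2\beta^2$ starts negative, and at any zero its derivative would be $-\beta^2(1-8\beta^2)<0$. It therefore stays negative. Hence $\frac{\dd}{\dd t}\beta^{-2}=2\alpha/\beta^2<4$, and $E\ge\beta^2/2\ge1/(32+8t)$.

Li \textit{et al.} remark that their assumptions can be localized when the trajectories are known to be bounded. Identity \eqref{eq:key} covers this case too, without any concavity.

\begin{proposition}\label{prop:general}
Let $J$ be continuously differentiable and $k_1,k_2>0$. If a solution of \eqref{eq:model}, \eqref{eq:law} on $[0,\infty)$ has bounded position, then $\nabla J(z(t))\to0$.
\end{proposition}

\begin{proof}
Since $\frac{\dd}{\dd t}J(z)=\|\dot z\|^2/k_1$ and $J(z(t))$ is bounded, $\dot z$ is square integrable. Fix $T>0$. By the Cauchy--Schwarz inequality, $z(t+s)-z(t)\to0$ as $t\to\infty$, uniformly in $s\in[0,T]$. Now integrate \eqref{eq:key}, in the form $r\dot z-\dot v=k_2\nabla J(z)$, over $[t,t+T]$. As $\|v\|=1$ and $\nabla J$ is uniformly continuous on bounded sets,
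\[
k_2T\,\|\nabla J(z(t))\|\le2+o(1)\qquad(t\to\infty).
\]
Since $T$ is arbitrary, the claim follows.
\end{proof}

In particular, \eqref{eq:goal} holds for every radially unbounded $C^1$ field whose only critical point is $z^*$. This gives a second short proof of Proposition \ref{prop:main}, though without a rate.

\subsection{Extremum Seeking Control based approach}

When only values of $J$ are measured, \cite{LJKK} uses $u=k_1\ip{v}{G}$ and $\omega=k_2\ip{n}{G}$, where
\begin{equation}\label{eq:esc}
G=\begin{bmatrix}
C_{z_1}\Delta\sin\omega_0t+a\omega_0\cos\omega_0t\\
-C_{z_2}\Delta\cos\omega_0t+a\omega_0\sin\omega_0t
\end{bmatrix}.
\end{equation}
The high-pass filtered measurement $\Delta$ is given by $\Delta=J(z)-\eta$, $\dot\eta=h\Delta$, $\eta(0)=0$. The field is
$J=J^*-c_1(z_1-z_1^*)^2-c_2(z_2-z_2^*)^2$ with $c_1,c_2>0$. Proposition III.2 of \cite{LJKK} states that, for all positive gains and sufficiently large $\omega_0$, the average over $k$ dither periods,
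\[
z_\avg(t)=\frac{\omega_0}{2k\pi}\int_t^{t+2k\pi/\omega_0}z(\sigma)\,\dd\sigma,
\]
tends to $z^*$ from initial positions near $z^*$.

The argument there first derives an averaged model by treating the heading as constant over the averaging window. It then analyzes that model by the invariance principle. The model is exactly \eqref{eq:model}, \eqref{eq:law}, in shifted coordinates $\tilde z$ and time $\omega_0t$, for the field
\[
\tilde J(\tilde z)=-\frac{a}{2\omega_0}\left(C_{z_1}c_1\tilde z_1^2+C_{z_2}c_2\tilde z_2^2\right).
\]
Its global convergence is therefore a case of Proposition \ref{prop:main}.

The derivation of the model is not valid in general, because $\dot\theta$ contains the term $k_2a\omega_0\sin(\omega_0t-\theta)$, which is as fast as the dither. In fact, the conclusion can fail.

\begin{proposition}\label{prop:esc}
Let $J=-\|z\|^2$, $k_1=k_2=C_{z_1}=C_{z_2}=h=1$ and $a=\frac12$, and fix an integer $k\ge1$. For all sufficiently large $\omega_0$, every solution of the ESC closed loop with $\|z(0)\|\le\frac12$ exists for all $t\ge0$ and satisfies
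$\limsup_{t\to\infty}\|z_\avg(t)\|>0$.
\end{proposition}

The proof is in the Appendix. The example has $k_2a<1$. We make no claim about the regime $k_2a>1$, which is used in the simulations and experiments of \cite{LJKK}.

\section{Conclusions}

Under the projected gradient-ascent law, a fixed offset point of the unicycle moves along the measured gradient. For a $C^1$, concave, radially unbounded field with a unique maximizer, this identity yields a strict Lyapunov function. Global convergence and an $O(1/t)$ bound on the error in the field value follow by direct integration. The result covers the averaged ESC model, while a convergence theorem for the actual ESC loop with a fixed averaging length requires a restriction on the gains.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:esc}]
Identify $\mathbb R^2$ with $\mathbb C$. Put $\tau=\omega_0t$ and $\varepsilon=1/\omega_0$, and let a prime denote $\dd/\dd\tau$. Then $G=e^{i\tau}(a\omega_0-i\Delta)$ and, as in \eqref{eq:key}, $\dot z+\dot v=G$. Define
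\[
\xi=z+v+iae^{i\tau},\quad\phi=\tau-\theta,\quad\rho(\phi)=e^{-i\phi}+ia .
\]
Thus $z=\xi-e^{i\tau}\rho$, $\Delta=-|z|^2-\eta$ and $|\xi(0)|\le2$. The closed loop becomes
\begin{gather*}
\xi'=\varepsilon F,\qquad \eta'=-\varepsilon(|z|^2+\eta),\\
\phi'=1-a\sin\phi+\varepsilon\Delta\cos\phi,
\end{gather*}
where
\[
F=i\left[(|\xi|^2+|\rho|^2+\eta)e^{i\tau}-\xi\bar\rho-\bar\xi\rho\,e^{2i\tau}\right].
\]
As long as $|\xi|\le3$, we have $|z|\le5$ and hence $-25\le\eta\le0$.

\emph{The system with $\varepsilon=0$.}
The solutions of $\psi'=1-a\sin\psi$ are time shifts of one another. Each gains $2\pi$ in time $2\pi/\nu$, where $\nu=\sqrt{1-a^2}=\sqrt3/2$ is irrational. So $e^{-i\psi(s)}=\sum_m b_me^{im\nu s}$, with an absolutely convergent series, and $|\rho(\psi)|^2$ has an expansion of the same kind.

The time mean of $\cos\psi$ is zero, because $\int_0^{2\pi}\cos x\,(1-a\sin x)^{-1}\dd x=0$. The mean of $\sin\psi$ is $(1-\nu)/a$, because $\psi'$ has mean $\nu$. Hence $\bar\rho(\psi)$ has mean $-i\gamma$, where $\gamma=\nu(1-\nu)/a>0$.

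Freeze $\xi$ and $\eta$ and set $\phi=\psi$. The first and last terms of $F$ contain only the nonzero frequencies $1+m\nu$ and $2+m\nu$. The average of $F$ over a window of length $L$ therefore tends to $-\gamma\xi$ as $L\to\infty$. The convergence is uniform in the starting time, the initial phase, $|\xi|\le3$ and $|\eta|\le25$.

Next consider
\begin{align*}
f(\sigma)&=\frac1{2k\pi}\int_0^{2k\pi}e^{is}e^{-i\psi(\sigma+s)}\,\dd s\\
&=\sum_m b_me^{im\nu\sigma}\,\frac1{2k\pi}\int_0^{2k\pi}e^{i(1+m\nu)s}\,\dd s .
\end{align*}
The last integral is nonzero for $m\ne0$, since $\nu$ is irrational. Some $b_m$ with $m\ne0$ is nonzero, since $e^{-i\psi}$ is not constant. We can therefore fix $\sigma_0$ with $\mu=|f(\sigma_0)|\in(0,1]$.

\emph{The variable $\xi$ becomes small.}
Choose $L$ so that the window average of $F$ above is within $\gamma\mu/8$ of $-\gamma\xi$. From now on, the constants in $O(\varepsilon)$ depend only on $L$ and $k$. Suppose that $|\xi(\tau)|\le2$ and $-25\le\eta(\tau)\le0$. On $[\tau,\tau+L]$, both $\xi$ and $\eta$ change by $O(\varepsilon)$. By Gronwall's inequality, $\phi$ stays within $O(\varepsilon)$ of the unperturbed solution with the same initial value. For small $\varepsilon$, it follows that
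\[
|\xi(\tau+L)|\le(1-\varepsilon\gamma L)\,|\xi(\tau)|+\varepsilon\gamma L\,\mu/4 .
\]
By induction, $|\xi(jL)|\le2$ for all integers $j\ge0$. So the solution exists for all time, $|\xi|\le3$ throughout, and $\limsup|\xi|\le\mu/4+O(\varepsilon)$.

\emph{The average heading does not.}
For small $\varepsilon$ we have $\phi'\ge\frac14$. Hence $\phi(\tau)\equiv\psi(\sigma_0)\pmod{2\pi}$ at arbitrarily large times $\tau$. Since $v=e^{i\tau}e^{-i\phi}$, Gronwall's inequality gives $v_\avg=e^{i\tau}f(\sigma_0)+O(\varepsilon)$ at those times. Finally, $e^{i\tau}$ averages to zero, so $z_\avg=\xi_\avg-v_\avg$. Therefore
\[
\limsup|z_\avg|\ge\tfrac34\mu-O(\varepsilon)>0
\]
for all sufficiently small $\varepsilon$.
\end{proof}

\end{document}
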